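# A SHARP SMOOTHNESS THRESHOLD FOR UNIFORM RECONSTRUCTION OF GAUSSIAN PROCESSES OF BROWNIAN TYPE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Gaussian process on $[0,1]$ is to be recovered in a weighted supremum norm from $n$ of its values. Its covariance kernel is assumed to differ from that of the Brownian motion by a $C^1$-function $G$. Under Sacks-Ylvisaker conditions, which involve second derivatives of $G$, the minimal errors are known to be asymptotically those of the Brownian motion, and quantile designs are asymptotically optimal. We show that both statements hold as soon as $\nabla G$ has modulus of continuity $o(\delta^{1/2})$, and that the error formula fails in the class defined by any other concave modulus. For $G\in C^{1+\alpha}$ with $0<\alpha\le 1/2$ we prove a lower bound of order $n^{-1/(4\alpha)}\sqrt{\ln n}$ and construct stationary processes which attain it. A further example, with $G\in C^{1+\alpha}$ for all $\alpha<1/2$ and constant weight, satisfies the Sacks-Ylvisaker conditions away from the origin but admits no asymptotically optimal regular sequence.

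**KEYWORDS:** Sacks-Ylvisaker conditions, lower bounds, sampling design, regular sequence, power sums, uniform norm.

## 1. INTRODUCTION

We study how much regularity of a covariance kernel is needed for linear interpolation to be an asymptotically best way of recovering a random path. Let

$$X(t)=m(t)+Z(t),\qquad 0\le t\le 1,$$

with a continuous function $m$ and a continuous centered Gaussian process $Z$ with covariance kernel $R$. A reconstruction $\widehat X_T$ is a $C([0,1])$-valued measurable function of the values of $X$ on a finite design $T\subset[0,1]$. Fix $1\le p<\infty$ and a continuous weight $w>0$, and put

$$e_p(\widehat X_T)=\big(E\|w\,(X-\widehat X_T)\|_\infty^p\big)^{1/p},\qquad e_p(n)=\inf_{|T|=n}\ \inf_{\widehat X_T}e_p(\widehat X_T).$$

The symbol $\approx$ between two sequences means that their ratio tends to one.

Müller-Gronbach and Ritter (1995), extending a result of Ritter (1990) for the Brownian motion, prove that

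$$e_p(n)\approx b_n:=\Big(\frac12\int_0^1w^2(t)\,dt\Big)^{1/2}\Big(\frac{\ln n}{n}\Big)^{1/2}.\tag{1}$$

They also show that linear interpolation at the quantiles of $w^2$ attains this error if $m$ is Hölder continuous with exponent $1/2$. Their hypotheses are the conditions of Sacks and Ylvisaker (1966). These require two derivatives of $R$ on either side of the diagonal, a unit jump of the first derivative across it, and a bound for the second derivative in the reproducing kernel Hilbert space $H(R)$.

Only the jump is reflected in (1). We therefore ask how far the other two conditions can be relaxed, and how much smaller the error can become when they are. Suppose that

$$G(s,t)=R(s,t)-\min(s,t)$$

belongs to $C^{1+\alpha}([0,1]^2)$. The answer depends on $\alpha$ as follows.

* If $\alpha>1/2$, then (1) and the optimality of quantile designs hold without any condition on $H(R)$.
* If $\alpha=1/2$, then $e_p(n)$ is still of order $\sqrt{\ln n/n}$, but $\liminf e_p(n)/b_n$ can be arbitrarily small.
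* If $0<\alpha<1/2$, then $e_p(n)\ge c\,n^{-1/(4\alpha)}\sqrt{\ln n}$, even for arbitrary linear observations. For a suitable stationary process, point observations attain this order.

For instance, a stationary process with $G\in C^{5/4}$ may be recoverable with error of order $\sqrt{\ln n}/n$, although its increments have asymptotically the Brownian variance. Below the threshold the design problem can also change in nature. For one process, no quantile design does asymptotically better than it does for the Brownian motion. Yet the error drops by a factor close to $2/\pi$, along a subsequence, if most sampling points are crowded towards the origin.

The uniform error of prescribed methods has been analyzed in detail, see Seleznjev (1996) and Hüsler, Piterbarg and Seleznjev (2003), and our upper bound for linear interpolation is of this familiar kind. The issue here is the lower bound over all designs and methods. The bounds of that type known to us use the structure of $H(R)$ or a spectral density. See Maiorov and Wasilkowski (1996) for linear functionals, Ritter (2000) for a survey, and Tuo and Wang (2020) for Matérn kernels. The related question of when distant observations can be ignored in prediction is studied in spectral terms by Stein (2011).

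Two earlier results come close to ours. First, a $C^{1+\alpha}$-kernel has singular values $O(k^{-3/2-\alpha})$, see Birman and Solomyak (1977). Hence it is classical that $R$ has the Brownian eigenvalue asymptotics for $\alpha>1/2$. This does not give the constant in (1), which is specific to point observations. Second, the quasi-helices of Kahane (1981) yield processes of finite rank with $E(Z(s)-Z(t))^2$ comparable to $|s-t|$. For these processes $G$ cannot be $C^1$, as Theorem 2 below shows.

Section 2 contains the assumptions and the theorems, and Section 3 contains the proofs. Our lower bounds rest on a variant of the trace argument for the rank of perturbed identity matrices, see Alon (2009). The stationary examples use the power sums of Andersson (2008), which are based on an estimate of Katz (1989). Their designs are chosen greedily, as in DeVore, Petrova and Wojtaszczyk (2013) and Santin and Haasdonk (2017).

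## 2. RESULTS

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty[$ with $\omega(0)=0$. Let $\Omega_+$ and $\Omega_-$ be the open triangles $\{s>t\}$ and $\{s<t\}$ in the unit square. Subscripts $\pm$ indicate limits from these triangles. We use two conditions.

(A$_\omega$) *$R$ is continuous, and on each of $\Omega_+$ and $\Omega_-$ it has first order partial derivatives with modulus of continuity $O(\omega)$.*

(B) *$R_-^{(1,0)}(t,t)-R_+^{(1,0)}(t,t)=1$ for all $t$.*

Together they say that $G\in C^1([0,1]^2)$ and that $\nabla G$ has modulus of continuity $O(\omega)$. For $\omega(\delta)=\delta^\alpha$ we write (A$_\alpha$). The Sacks-Ylvisaker conditions consist of (B), the existence of second order derivatives which are continuous up to the boundary of each triangle, and

(C) $\sup_t\|R_+^{(2,0)}(t,\cdot)\|_{H(R)}<\infty$.

We never assume (C).

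Let $\widehat X_T^*$ be the conditional mean of $X$ given its values on $T$, which is the best reconstruction for this design. Let $\widehat X_T^L$ be the piecewise linear interpolant. For a continuous $\psi>0$, the regular sequence $\mathrm{RS}(\psi)$ consists of the designs $T_n\ni0,1$ which cut $[0,1]$ into $n-1$ intervals of equal $\psi$-mass.

The first theorem identifies the smoothness classes in which (1) is valid.

**Theorem 1.** *Let $\omega$ be a modulus.*

(i) *Suppose that $\omega(\delta)/\sqrt\delta\to0$ as $\delta\to0$. If $R$ satisfies* (A$_\omega$) *and* (B), *and $(T_n)_n=\mathrm{RS}(w^2)$, then*
$$e_p(n)\approx e_p(\widehat X^*_{T_n})\approx b_n .$$
*If in addition $m$ is Hölder continuous with exponent $1/2$, then $e_p(\widehat X^L_{T_n})\approx b_n$.*

(ii) *Suppose that $\limsup_{\delta\to0}\omega(\delta)/\sqrt\delta>0$. Then for every $\varepsilon>0$ there is a stationary kernel which satisfies* (A$_\omega$) *and* (B) *and has*
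$$\liminf_{n\to\infty}e_p(n)/b_n\le\varepsilon .$$

**Remark 1.** Müller-Gronbach and Ritter (1995, Lemma 2) bound the covariance of $X-\widehat X_T^*$ from below by a multiple of its Brownian counterpart. Without (C) this is impossible even for polynomial $G$. Indeed, take $Z=B-\int_0^1B(t)\,dt$ with a Brownian motion $B$. The integral of the error process then vanishes for every design, whereas in the Brownian case it has positive variance. We use a comparison which holds for most cells of the design only.

**Remark 2.** The jump in (B) may be a positive function $\beta(t)$. A time change proportional to $\int_0^t\beta$ and a scaling reduce this case to the previous one. Part (i) then holds with $w^2\beta$ in place of $w^2$, both in $b_n$ and in the design.

Next we bound the possible gain at and below the threshold. For $G\in C^1([0,1]^2)$ put

$$\omega_R(\delta)=\sup\big\{|G^{(1,0)}(s,t)-G^{(1,0)}(s,t')|:\ s,t,t'\in[0,1],\ |t-t'|\le\delta\big\}.$$

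**Theorem 2.** *Let $G\in C^1([0,1]^2)$, and suppose that*
$$0<\delta\le\frac1{32n},\qquad \omega_R(\delta)\le\frac1{32\sqrt n}.$$
*Then every reconstruction from $n$ bounded linear functionals on $C([0,1])$ has error at least $c_0\,(\min w)\sqrt{\delta\ln n}$, where $c_0>0$ is an absolute constant.*

*In particular, under* (A$_\alpha$) *and* (B) *with $0<\alpha\le1/2$, its error is at least*
$$c\,n^{-1/(4\alpha)}\sqrt{\ln n},$$
*where $c>0$ depends only on $R$, $\alpha$ and $w$.*

Both the power of $n$ and the logarithm are best possible.

**Theorem 3.** *For every $0<\alpha\le1/2$ there is a stationary kernel which satisfies* (A$_\alpha$) *and* (B) *and has*
$$c_1\,n^{-1/(4\alpha)}\sqrt{\ln n}\ \le\ e_p(n)\ \le\ c_2\,n^{-1/(4\alpha)}\sqrt{\ln n},\qquad n\ge2 .$$
*For the same kernel, the equidistant designs $(T_n)_n=\mathrm{RS}(1)$ satisfy*
$$e_p(\widehat X_{T_n}^*)\ge c_3\sqrt{\ln n/n}$$
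*for all large $n$ of the form $2^j+1$. The constants $c_i$ are positive and independent of $n$.*

Thus for $\alpha<1/2$ and $w=1$ the quantile designs can lose a power of $n$, even if they are combined with the best estimator.

The kernels of Theorem 3 have few frequencies. The last example shows that regular sequences can fail when $H(R)$ is as large as in the Brownian case and the Sacks-Ylvisaker conditions hold away from a single point.

**Theorem 4.** *Let $w=1$ and $0<\varepsilon<1-2/\pi$. There is a covariance kernel $R$ with the following properties.*

(i) *$R$ satisfies* (B), *and it satisfies* (A$_\alpha$) *for all $0<\alpha<1/2$. The space $H(R)$ is that of the Brownian motion, with an equivalent norm. The Sacks-Ylvisaker conditions hold on $[a,1]$ for every $0<a<1$.*

(ii) *If $n$-point designs $T_n$ satisfy*
$$\lim_{a\to0}\ \limsup_{n\to\infty}\ \frac{|T_n\cap[0,a]|}{n}=0,\tag{2}$$
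*then $\liminf_n e_p(\widehat X^*_{T_n})/b_n\ge1$. For equidistant designs the ratio tends to one.*

(iii) $\liminf_n e_p(n)/b_n\le 2/\pi+\varepsilon$.

*Consequently no sequence of designs with property* (2), *and in particular no regular sequence, is asymptotically optimal.*

**Remark 3.** In this example the fine oscillations of the path near the origin carry a copy of its local Fourier coefficients elsewhere. Points near the origin therefore act as general linear observations. The copy is spread out by a Hadamard matrix, which keeps the kernel smooth. Theorem 1 shows that this cannot produce an asymptotic gain when $\alpha>1/2$.

## 3. PROOFS

We write $\|\xi\|=(E\xi^2)^{1/2}$ for random variables and $\|Q\|_F$ for the Frobenius norm of a matrix. The letters $c$ and $C$ denote positive constants which may change from line to line.

Given linear observations $\ell_1(X),\dots,\ell_n(X)$, let $P$ be the orthogonal projector onto the span of the $\ell_i(Z)$, and put $Y(t)=Z(t)-PZ(t)$. The process $Y$ is centered and independent of the observations. By Jensen's inequality every reconstruction has error at least

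$$\big(E\|wY\|_\infty^p\big)^{1/p}\ \ge\ E\|wY\|_\infty ,\tag{3}$$

and $m+PZ$ attains the left-hand side. In particular, $e_p(n)$ does not depend on $m$.

Assume that $G\in C^1([0,1]^2)$, and let $Z(I)$ denote the increment of $Z$ over an interval $I$. For $J=[t,t']$ we have

$$\big|E\,Z(I)Z(J)-|I\cap J|\big|=\Big|\int_I\big(G^{(1,0)}(s,t')-G^{(1,0)}(s,t)\big)\,ds\Big|\le|I|\,\omega_R(|J|).\tag{4}$$

Hence $\|Z(I)\|^2\le C|I|$, so every such kernel belongs to a process with continuous paths.

For nonoverlapping intervals $I_1,\dots,I_K$, write the covariance matrix of the normalized increments $Z(I_i)/\sqrt{|I_i|}$ as $\mathrm{Id}+Q$. Multiplying (4) by the same estimate with $I$ and $J$ interchanged, we get

$$Q_{ij}^2\le\omega_R(|I_i|)\,\omega_R(|I_j|),\qquad \|Q\|_F\le\sum_{i=1}^K\omega_R(|I_i|).\tag{5}$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_K$ have Gram matrix $\mathrm{Id}+Q$, and let $P$ be an orthogonal projector of rank at most $r$. Then*
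$$\sum_{i=1}^K\|P\xi_i\|^2\le r+\sqrt r\,\|Q\|_F .$$

*Proof.* The sum is the trace of $P\sum_i\xi_i\otimes\xi_i$. The operator $\sum_i\xi_i\otimes\xi_i$ has the same nonzero eigenvalues as $\mathrm{Id}+Q$. So the trace is at most the sum of the $\min(r,K)$ largest eigenvalues of $\mathrm{Id}+Q$. Now apply the Cauchy-Schwarz inequality to the corresponding eigenvalues of $Q$. $\square$

The next lemma collects standard consequences of the inequalities of Sudakov-Fernique, Dudley and Borell, for which we refer to Adler and Taylor (2007, Chapters 1 and 2). Let $\gamma_K\approx\sqrt{2\ln K}$ be the expected maximum of $K$ independent standard normal variables.

**Lemma 2.** (i) *If a centered Gaussian vector satisfies $\|\eta_i-\eta_j\|\ge\sqrt2\,a$ for $1\le i<j\le K$, then $E\max_i\eta_i\ge a\gamma_K$.*

(ii) *Let $Y$ be a continuous centered Gaussian process with $\|Y(s)-Y(t)\|^2\le C_0|s-t|$, and let $\sigma=\sup_tw(t)\|Y(t)\|$. For every integer $N\ge2$,*
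$$\big(E\|wY\|_\infty^p\big)^{1/p}\le\sigma\big(\sqrt{2\ln N}+C\big)+C\sqrt{\ln N/N},$$
*where $C$ depends only on $C_0$, $p$ and $w$.*

*Proof.* Part (i) is the Sudakov-Fernique inequality.

For (ii), split $[0,1]$ into $N$ equal cells. Let $s_i$ maximize $w$ on the $i$th cell, and let $V_i$ be the supremum of $|Y-Y(s_i)|$ on that cell. Then
$$\|wY\|_\infty\le\max_iw(s_i)|Y(s_i)|+\|w\|_\infty\max_iV_i .$$
The events $\{w(s_i)|Y(s_i)|>\sigma x\}$ and $\{V_i>C(1+x)/\sqrt N\}$ have probability at most $e^{-x^2/2}$, the latter by the inequalities of Dudley and Borell. Take $x=\sqrt{2\ln N}+y$, use a union bound, and integrate over $y\ge0$. $\square$

With $N=\lceil n\ln n\rceil$ and $C_0$ fixed, part (ii) gives the implication

$$\sigma\le\frac{a+o(1)}{\sqrt n}\quad\Longrightarrow\quad\big(E\|wY\|_\infty^p\big)^{1/p}\le(a+o(1))\Big(\frac{2\ln n}{n}\Big)^{1/2}.\tag{6}$$

Consider now any sequence of $n$-point designs $T_n$. For $0<\vartheta<1/2$, add to $T_n$ all multiples of $1/\lceil\vartheta n\rceil$ in $[0,1]$, and call the result $T_{n,\vartheta}$. Bisect every cell of $T_{n,\vartheta}$, and let $Q_{n,\vartheta}$ be the matrix $Q$ of the resulting partition.

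**Lemma 3.** *Let $G\in C^1([0,1]^2)$. If $\|Q_{n,\vartheta}\|_F^2=o(n)$ for every fixed $\vartheta$, then $\liminf_ne_p(\widehat X^*_{T_n})/b_n\ge1$.*

*Proof.* Additional points do not increase the optimal error, so we use (3) for $T_{n,\vartheta}$. Its cells $I_1,\dots,I_K$ satisfy
$$K\le(1+\vartheta)n+1,\qquad |I_i|\le\frac1{\vartheta n}.$$
By (5), the entries of $Q_{n,\vartheta}$ tend to zero uniformly.

Let $\xi_i'$ and $\xi_i''$ be the normalized increments over the two halves of $I_i$, and put
$$\zeta_i=(\xi_i'+\xi_i'')/\sqrt2,\qquad\eta_i=(\xi_i'-\xi_i'')/\sqrt2 .$$
Since $\zeta_i=Z(I_i)/\sqrt{|I_i|}$, we have $P\zeta_i=\zeta_i$. The rank of $P$ is at most $K+1$, so Lemma 1 yields
$$\sum_i\|\zeta_i\|^2+\sum_i\|P\eta_i\|^2=\sum_i\big(\|P\xi_i'\|^2+\|P\xi_i''\|^2\big)\le K+o(n).$$
The first sum equals $K+o(n)$. Hence $\|P\eta_i\|\le\vartheta$ for all but $o(n)$ indices. At the midpoint $s_i$ of $I_i$ we have
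$$Y(s_i)=\tfrac12\sqrt{|I_i|}\,(\eta_i-P\eta_i).$$

Put $W=\int_0^1w^2$ and $v_i=w(s_i)^2|I_i|$, so that $\sum_iv_i\to W$. The terms with $v_i<(1-2\vartheta)W/n$ contribute at most $(1-\vartheta)W+o(1)$, and every term is at most $\|w\|_\infty^2/(\vartheta n)$. For large $n$ there are therefore at least $c\,n$ indices, with $c=c(\vartheta,w)$, for which
$$v_i\ge(1-2\vartheta)W/n\qquad\text{and}\qquad\|P\eta_i\|\le\vartheta .$$
The corresponding variables $\eta_i-P\eta_i$ have mutual distances at least $\sqrt2-2\vartheta-o(1)\ge\sqrt2\,(1-2\vartheta)$. By Lemma 2(i),
$$E\|wY\|_\infty\ge\tfrac12(1-2\vartheta)^{3/2}\sqrt{W/n}\;(1+o(1))\sqrt{2\ln n}=\big((1-2\vartheta)^{3/2}+o(1)\big)\,b_n .$$
Let $\vartheta$ tend to zero. $\square$

*Proof of Theorem 1(i).* The partition which defines $Q_{n,\vartheta}$ has $O(n)$ cells $I$, and its mesh tends to zero. By (5) and the Cauchy-Schwarz inequality,
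$$\|Q_{n,\vartheta}\|_F\le o(1)\sum_I|I|^{1/2}=o(\sqrt n).$$
So Lemma 3 applies to every sequence of designs, and $\liminf e_p(n)/b_n\ge1$.

The upper bound needs only $G\in C^1$. Let $(T_n)_n=\mathrm{RS}(w^2)$, and let $Y$ be the difference between $Z$ and its linear interpolant. Then $\|Y(s)-Y(t)\|^2\le C_0|s-t|$ uniformly in $n$. This is immediate within a cell, and in general one splits $[s,t]$ at its first and last design points.

If $t$ divides a cell $I$ into $I'$ and $I''$ with $|I'|=x|I|$, then $Y(t)=(1-x)Z(I')-xZ(I'')$. By (4),
$$\|Y(t)\|^2\le\big(x(1-x)+\omega_R(|I|)\big)\,|I| .$$
Uniformly in $I$ and $t\in I$ we have $w(t)^2|I|\approx W/n$. Hence (6) applies with $a=\sqrt W/2$ and gives the bound $(1+o(1))b_n$.

This proves the claims for $m=0$, and therefore the claims on $e_p(n)$ and $\widehat X^*_{T_n}$ for all $m$. A mean which is Hölder continuous with exponent $1/2$ adds $O(n^{-1/2})=o(b_n)$ to the interpolation error. $\square$

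*Proof of Theorem 2.* Let $\xi_1,\dots,\xi_{32n}$ be the normalized increments over adjacent intervals of length $\delta$. By (5) we have $|Q_{ij}|\le1/32$ and $\|Q\|_F\le\sqrt n$. Lemma 1 gives $\sum_i\|P\xi_i\|^2\le2n$, so at least $16n$ indices satisfy $\|P\xi_i\|^2\le1/8$.

For these indices the variables $\xi_i-P\xi_i$ have mutual distances at least
$$\sqrt{15/8}-2/\sqrt8>1/2 .$$
Each of them is an increment of $Y$ divided by $\sqrt\delta$. Lemma 2(i) yields
$$2\,E\|Y\|_\infty\ge\sqrt{\delta/8}\;\gamma_{16n},$$
and the first claim follows from (3). For the second, take $\delta=c\,n^{-1/(2\alpha)}$ with $c$ small. $\square$

We turn to the stationary examples. For $k\ge0$ let
$$\tau_k=\inf_{\dim V\le k}\ \sup_t\ \operatorname{dist}(Z(t),V)^2,$$
where $V$ runs over linear spaces of square integrable random variables. The following form of the greedy estimate of DeVore *et al.* (2013) is convenient here.

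**Lemma 4.** *For every $n$ there is an $n$-point design whose error process satisfies*
$$\sup_t\|Y(t)\|^2\le6\Big(\prod_{i=1}^n\tau_{\lfloor i/2\rfloor}\Big)^{1/n}.$$

*Proof.* Choose $t_{i+1}$ to maximize the distance of $Z(t)$ from the span of $Z(t_1),\dots,Z(t_i)$, and call this distance $\sigma_i$. The $\sigma_i$ are nonincreasing. Hence the Gram matrix of $Z(t_1),\dots,Z(t_n)$ has determinant $\sigma_0^2\cdots\sigma_{n-1}^2\ge\sigma_n^{2n}$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. Projection onto a space $V$ with $\dim V\le k$ splits the Gram matrix into a matrix of rank at most $k$ and the Gram matrix of the residuals. Therefore $\sum_{i>k}\lambda_i\le n\tau_k$. With $k=\lfloor i/2\rfloor$ we get $\lambda_i\le(2n/i)\,\tau_{\lfloor i/2\rfloor}$. Multiply these inequalities and use $n^n/n!\le3^n$. $\square$

By means of a dyadic partition of unity, fix a smooth function $\varphi\ge0$ which is supported in $[1/2,4]$, is positive on $[1,2]$, and satisfies
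$$\sum_{j\in\mathbb Z}4^{-j}\varphi(2^{-j}\lambda)=\frac1{2\pi^2\lambda^2},\qquad\lambda>0 .$$
For each $j\ge0$ take real numbers $x_{j,1},\dots,x_{j,q_j}$. Let $\mu_j$ be the periodic measure which puts mass $1/q_j$ at every integer translate of each of them, and let
$$\theta_j=\max_{1\le k\le2^{j+1}}\Big|\frac1{q_j}\sum_{u=1}^{q_j}e^{2\pi ikx_{j,u}}\Big| .$$
Define a stationary kernel $R(s,t)=r(s-t)$ by

$$r(h)=\sum_{j\ge0}2^{-j}\int\varphi(x)\cos(2\pi2^jxh)\,\mu_j(dx).\tag{7}$$

**Lemma 5.** *Suppose that $\sum_j\theta_j<\infty$. Then $G\in C^1([0,1]^2)$ for the kernel* (7), *and the modulus of continuity of $\nabla G$ is at most*
$$C\Big(\delta+\sum_{j\ge0}\theta_j\min(1,2^j\delta)\Big).\tag{8}$$
*Moreover $\tau_0\le C$, and*
$$\tau_k\le C\,2^{-J}\qquad\text{if}\quad k\ge8\sum_{j\le J}q_j .\tag{9}$$
*The constants depend only on $\varphi$.*

*Proof.* Let $g$ be smooth with compact support, and put $\check g(y)=\int g(x)e^{2\pi ixy}\,dx$. By Poisson summation,
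$$\int g(x)e^{2\pi ixy}\,\mu_j(dx)=\sum_{k\in\mathbb Z}\check g(y-k)\,\frac1{q_j}\sum_ue^{2\pi ikx_{j,u}} .$$
If $|y|\le2^j$ and $|k|>2^{j+1}$, then $|\check g(y-k)|\le C_g|k|^{-3}$. Also $\sum_k|\check g(y-k)|\le C_g$ for all $y$. Therefore

$$\Big|\int g(x)e^{2\pi ixy}\,\mu_j(dx)-\check g(y)\Big|\le C_g\,(\theta_j+4^{-j}),\qquad|y|\le2^j.\tag{10}$$

Let $r_0$ be defined by (7) with Lebesgue measure in place of every $\mu_j$. Then
$$r_0(h)=\int_0^\infty f(\lambda)\cos(2\pi\lambda h)\,d\lambda,$$
where $0\le f(\lambda)\le1/(2\pi^2\lambda^2)$, with equality on the right for $\lambda\ge2$. Since
$$\int_0^\infty\frac{1-\cos2\pi\lambda h}{2\pi^2\lambda^2}\,d\lambda=\frac{|h|}2,$$
the function $r_0(h)+|h|/2$ is smooth. Thus $G(s,t)$ is a smooth function plus $\sum_j\rho_j(s-t)$, where $\rho_j$ is the difference of the $j$th terms of $r$ and $r_0$. Applying (10) to $g(x)=x^l\varphi(x)$ gives
$$\sup_{|h|\le1}|\rho_j^{(l)}(h)|\le C\,2^{j(l-1)}(\theta_j+4^{-j}),\qquad l=0,1,2 .$$
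This proves that $G\in C^1$ and yields (8).

The process $Z$ is a sum of independent processes, one for each term of (7). The $j$th process has at most $4q_j$ frequencies, so it involves at most $8q_j$ random variables. Its variance is at most $4\|\varphi\|_\infty2^{-j}$. The bounds on $\tau_k$ follow. $\square$

Andersson (2008, Lemma 1) proves the following. For every integer $d\ge2$ and every prime power $q$ there are real numbers $x_1,\dots,x_q$ with

$$\Big|\sum_{u=1}^qe^{2\pi ikx_u}\Big|\le(d-1)\sqrt q,\qquad1\le k\le q^d-2.\tag{11}$$

*Proof of Theorem 3.* Take $d=\lceil1/\alpha\rceil$ and $q_j=2^{\lceil2\alpha j\rceil+1}$, and choose the $x_{j,u}$ according to (11). Since $q_j^d\ge2^{2j+2}\ge2^{j+1}+2$, we have $\theta_j\le C2^{-\alpha j}$. By (8) the kernel satisfies (A$_\alpha$) and (B). Theorem 2 gives the lower bound for $e_p(n)$.

By (9) we have $\tau_k\le C(k+1)^{-1/(2\alpha)}$. Lemma 4 provides designs with $\sup_t\|Y(t)\|^2\le Cn^{-1/(2\alpha)}$. The increments of $Y$ have no larger variance than those of $Z$. Lemma 2(ii) with $N=\lceil n^{1/(2\alpha)}\rceil$ now gives the upper bound.

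It remains to treat the design $\{0,1/N,\dots,1\}$ with $N=2^j$. Choose a smooth function $\chi\ge0$, not identically zero and supported near $1$, such that $\chi(x)+\chi(x-1)\le\varphi(x)$. Let $U$ be a centered stationary Gaussian process with covariance function
$$u(h)=\frac2N\int\chi(x)\cos\big(2\pi N(x+\tfrac12)h\big)\,\mu_j(dx).$$
Since $\mu_j$ is periodic,
$$\cos(\pi Nh)\,u(h)=\frac1N\int\big(\chi(x)+\chi(x-1)\big)\cos(2\pi Nxh)\,\mu_j(dx).$$
Hence $r(h)-\cos(\pi Nh)u(h)$ is positive semidefinite. Expanding $\cos(\pi N(s-t))$, we see that $Z$ can be realized as
$$Z(t)=\sin(\pi Nt)\,U(t)+Z'(t)$$
with $Z'$ independent of $U$.

The observations depend on $Z'$ only. By Jensen's inequality, conditionally on $Z'$, every reconstruction has error at least $(\min w)\,E\max_i|V_i|$, where
$$V_i=(-1)^i\,U\big((i-\tfrac12)/N\big),\qquad 1\le i\le N .$$
By (10), uniformly in $1\le l<N$,
$$\|V_{i+l}-V_i\|^2=\frac4N\int\chi(x)(1-\cos2\pi lx)\,\mu_j(dx)=\frac4N\Big(\int\chi(x)(1-\cos2\pi lx)\,dx+o(1)\Big).$$
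The last integral is positive for each $l\ge1$ and tends to $\int\chi$ as $l\to\infty$, so it is bounded away from zero. Lemma 2(i) completes the proof. $\square$

*Proof of Theorem 1(ii).* Fix an integer $L\ge1$. Since $\omega$ is nondecreasing, there are integers $i_1\ge2L+2$ and $i_{\nu+1}>i_\nu+L$ such that the numbers $h_\nu=2^{-i_\nu}$ satisfy $\omega(h_\nu)\ge c\sqrt{h_\nu}$.

For $i_\nu-L<j\le i_\nu$ take $q_j=2^{i_\nu-L}$ and use (11) with $d=2$. Since $q_j^2\ge2^{j+2}$, this gives $\theta_j\le2^{L/2}\sqrt{h_\nu}$. For all other $j$ take $q_j=2^{j+2}$ and $x_{j,u}=u/q_j$, so that $\theta_j=0$.

The sum in (8) is at most
$$L2^{L/2}\Big(\sum_{h_\nu\le\delta}\sqrt{h_\nu}+\sum_{h_\nu>\delta}\frac{\delta}{\sqrt{h_\nu}}\Big).$$
Each of these two sums is bounded by a constant times its largest term. A term of the first sum is at most $\omega(h_\nu)/c\le\omega(\delta)/c$. A term of the second is at most $\delta\,\omega(h_\nu)/(ch_\nu)\le\omega(\delta)/c$, by concavity. Since also $\delta=O(\omega(\delta))$, conditions (A$_\omega$) and (B) hold.

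In the rest of the proof, $C$ does not depend on $L$. We have $q_j\le2^{j+2}$ for every $j$, so Lemma 5 gives
$$\tau_{\lfloor i/2\rfloor}\le C/i,\qquad i\ge1 .$$
Put $q=2^{i_\nu-L}$ and $n=288Lq$. Then $8\sum_{j\le i_\nu}q_j\le8(8+L)q\le n/4$. By (9),
$$\tau_{\lfloor i/2\rfloor}\le C\,2^{-L}/q\le C\,L2^{-L}/i,\qquad n/2<i\le n .$$
Lemma 4 provides an $n$-point design with $\sup_t\|Y(t)\|^2\le C(L2^{-L})^{1/2}/n$. Letting $\nu\to\infty$ in (6), we obtain
$$\liminf_{n\to\infty}e_p(n)/b_n\le C\,(L2^{-L})^{1/4}.$$
This is less than $\varepsilon$ for large $L$. $\square$

*Proof of Theorem 4.* Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to $L_2[0,1]$. Choose an odd integer $D\ge3$ and then $0<\kappa<1$ such that

$$2\sqrt{D+2}\,\Big(\frac1{\pi\sqrt{D-2}}+4\sqrt\kappa\Big)\le\frac2\pi+\varepsilon.\tag{12}$$

*Two orthonormal systems.* Let $\mathcal D$ be the space of smooth functions with compact support in $]0,1[$ and integral zero. It is dense in the orthogonal complement of the constants.

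Let $S$ be the function of period one with $S(y)=y-1/2$ on $[0,1[$. Almost everywhere on $[0,1]$ we have $1_{[0,x]}=x-S+S(\cdot-x)$. Consider the span of $S$ and the trigonometric polynomials of period one and degree at most $(D-1)/2$. It has dimension $D+1$, and its squared distance from $1_{[0,x]}$ is at most
$$\sum_{k>(D-1)/2}\frac1{2\pi^2k^2}\le\frac1{\pi^2(D-1)} .$$
By approximation there are orthonormal $g_1,\dots,g_D\in\mathcal D$ with

$$\operatorname{dist}\big(1_{[0,x]},\operatorname{span}\{1,g_1,\dots,g_D\}\big)^2\le\frac1{\pi^2(D-2)},\qquad0\le x\le1.\tag{13}$$

Next, let $\tilde f_1,\dots,\tilde f_D$ be an orthonormal basis of the step functions on $D+1$ equal cells which have integral zero. Choose orthonormal $f_1,\dots,f_D\in\mathcal D$ with $\sum_\nu\|f_\nu-\tilde f_\nu\|_2^2\le\kappa^2$.

*The kernel.* For $k\ge1$ put $a_k=1/(k+1)$, and let $M=M_k$ be a power of two. Split $[0,a_k]$ into $M$ equal cells $I_i$, and split $[a_k,1]$ into $M$ equal cells $J_l$. Let $f_{\nu i}$ be the $L_2$-normalized copy of $f_\nu$ on $I_i$, and let $g_{\nu l}$ be that of $g_\nu$ on $J_l$. Take an orthogonal $M\times M$ matrix $(h_{li})$ with entries $\pm M^{-1/2}$, and put
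$$F_{\nu l}=\sum_ih_{li}\,f_{\nu i}.$$
The functions $F_{\nu l}$ and $g_{\nu l}$ together form an orthonormal system. Let $\Pi_k$ be the orthogonal projector onto their span. Let $A_k$ be the self-adjoint operator which interchanges $F_{\nu l}$ with $g_{\nu l}$ for all $\nu,l$ and vanishes on the kernel of $\Pi_k$.

The function $G_k(s,t)=(A_k1_{[0,s]},1_{[0,t]})$ is smooth and symmetric, and it vanishes on $[0,a_k]^2\cup[a_k,1]^2$. On $I_i\times J_l$ it equals
$$h_{li}\sum_\nu\int_0^sf_{\nu i}\,\int_0^tg_{\nu l}.$$
Its derivatives of order $j\le2$ are therefore $O(M^{j-3/2})$ for fixed $k$. Hence
$$\|G_k\|_{C^{1+\alpha}}\le C_kM_k^{\alpha-1/2},\qquad 0<\alpha<1/2,$$
with $C_k$ independent of $M_k$ and $\alpha$.

The range of $\Pi_k$ is orthogonal to all functions which are constant on the cells. So $\Pi_k\to0$ strongly as $M_k\to\infty$. Since the earlier projectors have finite rank, we can choose $M_1<M_2<\dots$ successively such that
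$$C_kM_k^{-1/k}\le2^{-k},\qquad\|\Pi_j\Pi_k\|_{\rm op}\le\kappa\,2^{-j-k}\quad(j\ne k).$$
The operator matrix $(\Pi_j\Pi_k)_{j,k}$ then has norm at most $1+\kappa$. Equivalently, $\sum_k\|\Pi_kv\|_2^2\le(1+\kappa)\|v\|_2^2$ for all $v$. Hence the series
$$A=(1-\kappa)\sum_kA_k$$
converges weakly, and $\|A\|_{\rm op}\le1-\kappa^2$. Define
$$R(s,t)=\big((\mathrm{Id}+A)1_{[0,s]},1_{[0,t]}\big),\qquad\|v\|_A^2=\big((\mathrm{Id}+A)v,v\big).$$
Then $R$ is a covariance kernel, and $1_{[0,t]}\mapsto Z(t)$ extends to an isometry with respect to $\|\cdot\|_A$.

*Part (i).* The series $G=(1-\kappa)\sum_kG_k$ converges in $C^{1+\alpha}$ for every $\alpha<1/2$. The assertion on $H(R)$ follows from
$$\kappa^2\|v\|_2^2\le\|v\|_A^2\le2\|v\|_2^2 .$$
On $[a,1]^2$ only finitely many $G_k$ are nonzero, so $G$ is smooth there. The reproducing kernel Hilbert space of the restricted kernel is the Sobolev space $W_2^1[a,1]$. Hence (C) holds on $[a,1]$ as well.

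*Part (ii).* The matrix $Q_{n,\vartheta}$ represents the form $(Au,v)$ in an orthonormal basis of the step functions of the bisected partition. Thus its operator norm is at most one.

Fix $a>0$. Consider those step functions which vanish on $[0,a]$ and are annihilated by the finitely many $\Pi_k$ with $a_k>a$. The form vanishes on this subspace. Its codimension is at most
$$N=2\,|T_n\cap[0,a]|+2an+C_a,$$
with $C_a$ independent of $n$. Therefore
$$\|Q_{n,\vartheta}\|_F^2\le\operatorname{rank}Q_{n,\vartheta}\le2N .$$
Letting $n\to\infty$ and then $a\to0$, we see from (2) that Lemma 3 applies. The upper bound for equidistant designs was obtained for all $G\in C^1$ in the proof of Theorem 1(i).

*Part (iii).* For given $k$, take as design the endpoints of $(D+1)M$ equal cells in $[0,a_k]$ together with the endpoints of the $J_l$. It has $n_k=(D+2)M+1$ points. Let $\mathcal S$ be the space of step functions with jumps in this design. Then $\|Y(t)\|$ is the $\|\cdot\|_A$-distance of $1_{[0,t]}$ from $\mathcal S$. For $t\le a_k$ this distance is at most $(2a_k/M)^{1/2}=o(M^{-1/2})$ as $k\to\infty$.

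Let $t\in J_l$. Rescaling the orthogonal decomposition in (13), we write
$$1_{[0,t]}=z+g+u,\qquad z\in\mathcal S,\quad g=\sum_\nu c_\nu g_{\nu l},$$
where $u$ is supported in $J_l$ and
$$\sum_\nu c_\nu^2\le\frac1M,\qquad\|u\|_2^2\le\frac1{\pi^2(D-2)M}.$$
The supremum norm and the total variation of $u$ are bounded independently of $k$ and $t$.

Put $F=\sum_\nu c_\nu F_{\nu l}$, and define $\tilde F$ in the same way with $\tilde f_\nu$ in place of $f_\nu$. Since $\tilde F\in\mathcal S$,

$$\|Y(t)\|\le\|u\|_A+\|g-F\|_A+\|F-\tilde F\|_A .\tag{14}$$

For the first term, note that $A1_{[0,s]}=G^{(1,0)}(\cdot,s)$. So $\|A1_J\|_\infty\le\omega_R(1/M)$ for every interval $J\subset J_l$. The function $u$ is a signed mixture of such indicators with bounded total weight. Hence
$$|(Au,u)|\le C\,\omega_R(1/M)\int_0^1|u|=o(1/M).$$

For the second term put $v=g-F$. Then $\Pi_kv=v$, $A_kv=-v$ and $\|v\|_2^2\le2/M$. It follows that
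$$\|v\|_A^2\le\Big(\kappa+\sum_{j\ne k}\|\Pi_j\Pi_k\|_{\rm op}^2\Big)\|v\|_2^2\le\frac{4\kappa}M .$$

For the third term, the cells $I_i$ do not overlap and $\sum_ih_{li}^2=1$. Thus
$$\|F-\tilde F\|_A\le\sqrt2\,\Big\|\sum_\nu c_\nu(f_\nu-\tilde f_\nu)\Big\|_2\le\kappa\sqrt{2/M}.$$

Inserting these bounds into (14) gives
$$\sup_t\|Y(t)\|\le\Big(\frac1{\pi\sqrt{D-2}}+4\sqrt\kappa+o(1)\Big)\Big(\frac{D+2}{n_k}\Big)^{1/2}.$$
Since $b_n=(\ln n/(2n))^{1/2}$ for $w=1$, part (iii) follows from (6) and (12).

Finally, a regular sequence has $|T_n\cap[0,a]|\le Can+1$ and so satisfies (2). $\square$
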